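# A NECESSARY AND SUFFICIENT CONDITION FOR THE EXISTENCE OF EXPONENTIALLY CONVERGENT ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a quantity $T(P)$, with values in a compact metric space, be estimated from $n$ iid observations. The sample space and the family of distributions $P$ are arbitrary. We give a necessary and sufficient condition for the existence of an estimate $T_n$ such that

$$P^n(\rho(T_n,T(P))\ge\varepsilon)\le ce^{-an},$$

where $a>0$ and $c<\infty$ depend on $P$ and $\varepsilon$. We also determine which exponents can be attained simultaneously. When the sample space is compact metric, all distributions are allowed and estimates are continuous, Bahadur's bound can be attained everywhere if and only if both $T$ and the bound itself can be estimated consistently. The bound is attained at every distribution for the limiting $k$-NN error and for the Bayes error, but no estimate attains it everywhere for the gain in Bayes error due to an additional feature. There is a consistently estimable functional, continuous in total variation, which has no exponentially convergent estimate.

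---

Let $Z_1,Z_2,\dots$ be independent observations with common distribution $P$ on a measurable space $\Omega$. Write $\mathcal M$ for the set of all distributions on $\Omega$, and suppose that $P$ lies in a given set $\mathcal P\subset\mathcal M$. Let $T$ map $\mathcal P$ into a compact metric space $(E,\rho)$. The choice $E=[-\infty,\infty]$ covers real parameters, and a finite $E$ covers tests.

An *estimate* is a sequence of measurable, possibly randomized, $E$-valued statistics $T_n=T_n(Z_1,\dots,Z_n)$. It is *consistent* if $T_n\to T(P)$ in probability for every $P\in\mathcal P$. It is *exponentially convergent* if for every $P\in\mathcal P$ and $\varepsilon>0$ there are $a>0$, $c<\infty$ with

$$P^n(\rho(T_n,T(P))\ge\varepsilon)\le ce^{-an}\quad\text{for all }n.\tag{1}$$

In discrimination, $Z=(X,\theta)\in R^d\times\{1,\dots,s\}$. Let $\mu$ be the distribution of $X$ and $p(x)$ the vector of posterior probabilities. The Bayes error $R^*$ and the limiting error $R^{(k)}$ of the $k$-nearest neighbor rule both have the form $\int\phi(p(x))\,d\mu$. For the former $\phi(p)=1-\max_ip_i$, and for the latter $\phi$ is a polynomial (see [1, 3]). Let $\hat R_{nk}$ be the leave-one-out error of the rule, with distance ties broken by index. Extending a result of Bai [2], Sun [1] proved

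**Theorem.** *At a given $P$, the estimate $\hat R_{nk}$ converges to $R^{(k)}$ in probability if and only if it satisfies (1). This happens if and only if, at each atom $x$ of $\mu$, the nonzero $p_i(x)$ are equal.*

This theorem concerns one estimate of one quantity. Two questions lie behind it. For which quantities can consistency be raised to (1) by a suitable choice of estimate? And how large can $a$ be made?

For consistency alone, a necessary and sufficient condition was found by Le Cam and Schwartz [4]; Dembo and Peres [5] gave a topological criterion for tests. For exponents, the classical restriction is Bahadur's. Let $K(Q,P)=\int\log(dQ/dP)\,dQ$, with $K=\infty$ unless $Q\ll P$. Every consistent estimate satisfies, for $P\in\mathcal P$ and open $U\subset E$,

$$\liminf_n\frac1n\log P^n(T_n\in U)\ge-\inf\{K(Q,P):Q\in\mathcal P,\ T(Q)\in U\}\tag{2}$$

(see [6]). In particular the exponent in (1) is at most

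$$b(P,\varepsilon)\triangleq\inf\{K(Q,P):Q\in\mathcal P,\ \rho(T(Q),T(P))>\varepsilon\}.$$

Kester and Kallenberg [7] showed that this bound is attained in exponential families with convex parameter space, and in general not in curved families. Some nonregular parametric families are treated in [8]. Exponents of tests were studied by Hoeffding [9], Tusnády [10], Barron [11] and Tuncel [12]. I know of no earlier necessary and sufficient condition, for arbitrary $\mathcal P$ and $T$, either for (1) or for prescribed exponents.

The condition uses the information balls

$$B(P,r)\triangleq\{Q\in\mathcal M:K(Q,P)\le r\},\qquad B(G,r)\triangleq\bigcup_{P\in G}B(P,r),$$

and the following notion, which goes back to [4].

**Definition.** *A polynomial is a function $\psi(Q)=\int h\,dQ^m$ on $\mathcal M$, where $m\ge1$ and $h$ is bounded and measurable on $\Omega^m$. A set $D\subset\mathcal M$ is called closed if there are polynomials $\psi_1,\psi_2,\dots$ with the following property: if $Q_i\in D$, $Q\in\mathcal M$ and $\psi_l(Q_i)\to\psi_l(Q)$ for every $l$, then $Q\in D$.*

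One sequence of polynomials serves for any countable family of closed sets. If $\Omega$ is a separable metric space, every weakly closed set is closed in this sense.

The first question is answered by

**Theorem 1.** *For arbitrary $\Omega$, $\mathcal P$ and $T$, the following are equivalent:*

(i) *there are closed sets $D_1,D_2,\dots$ such that for every $P\in\mathcal P$ and $\varepsilon>0$ one can find $j$ and $r>0$ with*
$$B(P,r)\subset D_j,\qquad\operatorname{diam}T(D_j\cap\mathcal P)<\varepsilon;$$

(ii) *$T$ has an exponentially convergent estimate;*

(iii) *there is an estimate such that for every $P\in\mathcal P$ and $\varepsilon>0$ one can find $r>0$ with*
$$\sup_{Q\in B(P,r)}Q^n(\rho(T_n,T(P))\ge\varepsilon)\to0.$$

For the second question, let a lower semicontinuous function $J_P:E\to[0,\infty]$ with $J_P(T(P))=0$ be prescribed for each $P\in\mathcal P$. Write $J_P(F)=\inf_FJ_P$. An estimate *attains* $J$ if it is consistent and

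$$\limsup_n\frac1n\log P^n(T_n\in F)\le-J_P(F)\tag{3}$$

for all $P\in\mathcal P$ and all closed $F\subset E$. Call $(P,r,F)$ a *demand* if $P\in\mathcal P$, $F\subset E$ is closed, $T(P)\notin F$, and either $r=0$ or $0<r<J_P(F)$.

**Theorem 2.** *For arbitrary $\Omega$, $\mathcal P$, $T$ and $J$, the following are equivalent:*

(i) *there are a map $S:\mathcal M\to E$ and closed sets $D_1,D_2,\dots$ such that for every demand $(P,r,F)$ one can find $j$ with*
$$B(P,r)\subset D_j,\qquad\overline{S(D_j)}\cap F=\emptyset;$$

(ii) *some estimate attains $J$;*

(iii) *some estimate satisfies $\sup_{Q\in B(P,r)}Q^n(T_n\in F)\to0$ for every demand $(P,r,F)$.*

Taking one-point sets $F$ in (i) shows that

$$S=T\text{ on }\mathcal P,\qquad J_P(S(Q))\le K(Q,P)\quad(P\in\mathcal P,\ Q\in\mathcal M).\tag{4}$$

A pointwise condition of this kind is familiar from finite alphabets [9, 12]. In the usual parametric situation nothing more is needed.

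**Corollary 1.** *Let $\Omega$ be Polish and give $\mathcal M$ the weak topology. Suppose that $\mathcal P$ is $\sigma$-compact, $T$ is continuous, and $J_P(y)$ is jointly lower semicontinuous. Then $J$ can be attained if and only if some map $S$ satisfies (4).*

By (2), an attainable $J_P$ cannot exceed

$$I_P(y)\triangleq\lim_{\delta\downarrow0}\inf\{K(Q,P):Q\in\mathcal P,\ \rho(T(Q),y)<\delta\}.$$

We call an estimate *efficient* if it attains $I$. By (2) and (3) it then satisfies the large deviation principle with rate function $I_P$ at every $P\in\mathcal P$.

**Corollary 2.** *Let $\mathcal P=\mathcal M$ and $E=[-\infty,\infty]$. Suppose that the sets $\{T\le t\}$ are closed for all real $t$, or that the sets $\{T\ge t\}$ are. Then one consistent estimate satisfies (3) with $J=I$ for all $P$ and all $F$ of the form $[-\infty,t]$ or $[t,\infty]$.*

This applies to the least error in any countable class of classifiers. It also applies to mutual information on Euclidean spaces, which is a countable supremum of continuous functions of finitely many cell probabilities.

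When $\Omega$ is compact metric, call an estimate *continuous* if the conditional mean of $f(T_n)$ given the observations is a continuous function of them, for every $n$ and every $f\in C(E)$. Call a functional *continuously estimable* if it has a consistent continuous estimate. Bahadur's function $I_P$ is determined by the numbers

$$V_f(P)\triangleq\sup_{y\in E}\,[f(y)-I_P(y)]=\sup_{Q\in\mathcal P}\,[f(T(Q))-K(Q,P)],\qquad f\in C(E).$$

**Theorem 3.** *Let $\Omega$ be compact metric, let $\mathcal P=\mathcal M$, and let $T$ be continuously estimable.*

(a) *$T$ has a continuous exponentially convergent estimate if and only if, for each $\varepsilon>0$, there is a continuously estimable $a_\varepsilon:\mathcal M\to[0,1]$ with $0<a_\varepsilon(P)\le b(P,\varepsilon)$ for all $P$.*

(b) *$T$ has a continuous efficient estimate if and only if $V_f$ is continuously estimable for each $f\in C(E)$.*

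In this setting, therefore, Bahadur's bound can be attained exactly when it can be learned from the data. Theorem 3 is asserted only for continuous estimates.

For $R^{(k)}$ and $R^*$ an efficient estimate can be written down, and atoms need no restriction.

**Theorem 4.** *Let $\Omega=R^d\times\{1,\dots,s\}$, $\mathcal P=\mathcal M$, and $T(P)=\int\phi(p(x))\,d\mu$ with $\phi$ Lipschitz. Let $\pi_n$ be successively finer finite partitions of $R^d$ which generate the Borel sets and have $o(n)$ cells. Let $N_{Ai}$ be the number of observations in $A\times\{i\}$, and $N_A=\sum_iN_{Ai}$. Then*

$$T_n=\sum_{A\in\pi_n,\ N_A>0}\frac{N_A}{n}\,\phi\Big(\frac{N_{A1}}{N_A},\dots,\frac{N_{As}}{N_A}\Big)$$

*is exponentially convergent and efficient. If $\mu$ is nonatomic, then*

$$I_P(y)=\sup_{\lambda\in R}\Big\{\lambda y-\log\int\exp\Big(\max_q\,[\lambda\phi(q)-K(q,p(x))]\Big)\,d\mu\Big\},\tag{5}$$

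*where $q$ runs over the probability vectors of length $s$.*

The improvement over $\hat R_{nk}$ can be large. In an example given after the proof, this estimate has exponent at least $\varepsilon$, while $\hat R_{n1}$ has exponent at most $4\varepsilon^2$.

Finally we show that (2) is not the only obstruction, even when $\mathcal P=\mathcal M$. Let $\Omega=[0,1]^2\times\{1,2\}$ and $X=(X',X'')$. Put

$$\beta_\mu(\alpha)=\sup\Big\{\int\varphi\,d\mu:\ \varphi\text{ continuous},\ 0\le\varphi\le1,\ \int\varphi\,dx\le\alpha\Big\}.$$

This is the best power against $\mu$ of a continuous level $\alpha$ test of uniformity.

**Theorem 5.** *Let $\mathcal P$ consist of all distributions on $[0,1]^2\times\{1,2\}$, and allow all measurable randomized estimates.*

(a) *Let $T(P)=\beta_\mu(2\alpha)-\beta_\mu(\alpha)$, where $\alpha=|P(\theta=1)-\frac12|$. Then $T$ is continuous in total variation, $b(P,\varepsilon)>0$ for all $P$ and $\varepsilon>0$, and $T$ has a consistent estimate. It has no exponentially convergent estimate.*

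(b) *Let $T(P)$ be the Bayes error based on $X'$ minus the Bayes error based on $(X',X'')$. Then $T$ has an exponentially convergent estimate, but no efficient estimate.*

The following notation is used in the proofs. Given polynomials $\psi_l(Q)=\int h_l\,dQ^{m_l}$, normalized so that $0\le h_l\le1$, put $\Psi(Q)=(\psi_l(Q))_{l\ge1}$. This is a point of the cube $H=[0,1]^{\mathbb N}$, which is compact in the norm $\|z\|=\sum2^{-l}|z_l|$. Put

$$\operatorname{dist}(z,D)=\inf_{Q\in D}\|z-\Psi(Q)\|.$$

Let $\hat\Psi_n\in H$ be the vector of $U$-statistics. Its $l$-th coordinate is the average of $h_l(Z_{i_1},\dots,Z_{i_{m_l}})$ over distinct indices $i_1,\dots,i_{m_l}\le n$, and is $0$ if $m_l>n$.

We begin with two lemmas. For fixed $P$ and a fixed tolerance, large deviation bounds like that of Lemma 1 are known [13]. We need one sequence of tolerances for all $P$. The proof uses the conditioning device known as correlation rounding [14], much as it is used for mean-field bounds in [15].

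**Lemma 1.** *There are positive numbers $\delta_n\to0$, depending only on the polynomials, such that*

$$\sup_{Q\in\mathcal M}Q^n(\|\hat\Psi_n-\Psi(Q)\|>\delta_n)\to0\tag{6}$$

*and, for all $P\in\mathcal M$ and $0<r<\infty$,*

$$\limsup_n\frac1n\log P^n(\operatorname{dist}(\hat\Psi_n,B(P,r))>\delta_n)\le-r.\tag{7}$$

*Proof of Lemma 1.* A $U$-statistic of degree $m$ with kernel in $[0,1]$ has variance at most $m/n$. Hence

$$\sup_Q\mathbb E_Q\|\hat\Psi_n-\Psi(Q)\|\le\sum_l2^{-l}\min(1,\sqrt{m_l/n})\to0,$$

and (6) holds whenever $\delta_n\to0$ slowly enough. It is therefore sufficient to prove that for each $\delta>0$ there is $n_0$ such that

$$P^n(\operatorname{dist}(\hat\Psi_n,B(P,r))>\delta)\le e^{-n(r-\delta)}\quad\text{for all }n\ge n_0,\ P\in\mathcal M,\ r\le1/\delta.\tag{8}$$

Below, "large $n$" never depends on $P$ or $r$.

Suppose that the inequality in (8) fails; then $r>\delta$. Cover $H$ by finitely many closed balls of radius $\delta/4$. For large $n$ one of them, with center $z$, satisfies

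$$\operatorname{dist}(z,B(P,r))>\frac{3\delta}4,\qquad P^n(A)\ge e^{-n(r-\delta/2)},\qquad A\triangleq\{\|\hat\Psi_n-z\|\le\delta/4\}.\tag{9}$$

Let $\nu=P^n(\,\cdot\mid A)$. This law is exchangeable and has a bounded density with respect to $P^n$. Its conditional laws can thus be defined by ratios of densities.

Let $Q_t$ be the conditional law under $\nu$ of $Z_{t+1}$ given $Z_1,\dots,Z_t$, and let $e_t=\mathbb E_\nu K(Q_t,P)$. By exchangeability and the convexity of $K$, the sequence $e_t$ is nondecreasing. By the chain rule,

$$\sum_{t<n}e_t=K(\nu,P^n)\le n(r-\delta/2).$$

So for large $n$

$$e_t\le\frac{n}{n-t}\Big(r-\frac\delta2\Big)\le r-\frac\delta4\qquad(t\le2\sqrt n).\tag{10}$$

Choose $L$ with $2^{-L}\le\delta/4$, and put $m=\max_{l\le L}m_l$. Sum $e_{t+m}-e_t$ over the multiples $t$ of $m$ in $[0,\sqrt n]$. By (10), one of these $t$ has $e_{t+m}-e_t\le m/(\delta\sqrt n)$. Fix this $t$.

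Let $W_t$ be the conditional law of $(Z_{t+1},\dots,Z_{t+m})$ given $Z_1,\dots,Z_t$. All its marginals equal $Q_t$, so

$$\mathbb E_\nu K(W_t,Q_t^m)=\sum_{u=0}^{m-1}(e_{t+u}-e_t)\le\frac{m^2}{\delta\sqrt n}.$$

Put $\Delta=\sup_C|W_t(C)-Q_t^m(C)|$. The inequalities of Pinsker and Markov, together with (10), give

$$\nu(\Delta>\delta/8)\le\frac{32m^2}{\delta^3\sqrt n},\qquad\nu(K(Q_t,P)\le r)\ge\frac{\delta}{4r}\ge\frac{\delta^2}4.$$

For large $n$ there is therefore positive probability that $Q_t\in B(P,r)$ and $\Delta\le\delta/8$.

Let $w=\mathbb E_\nu(\hat\Psi_n\mid Z_1,\dots,Z_t)$. Since $\nu(A)=1$, we have $\|w-z\|\le\delta/4$ a.s. For $l\le L$, a fraction at most $mt/n$ of the tuples in the $l$-th $U$-statistic contain an index $\le t$. Every other tuple has conditional mean within $\Delta$ of $\psi_l(Q_t)$. Thus

$$\|w-\Psi(Q_t)\|\le2^{-L}+m/\sqrt n+\Delta.$$

For large $n$ we obtain some $Q_t\in B(P,r)$ with $\|z-\Psi(Q_t)\|\le3\delta/4$. This contradicts (9), and the lemma is proved.

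**Lemma 2.** *Let $r<\infty$. Every sequence in $B(P,r)$ has a subsequence along which all polynomials converge to their values at some $Q\in B(P,r)$.*

*Proof of Lemma 2.* The densities of the members of $B(P,r)$ form a convex, norm closed and uniformly integrable subset of $L_1(P)$. By the Dunford–Pettis theorem, a subsequence $g_i$ converges weakly to a density $g$ in this set.

Fix $m$. The integrals of the product densities $g_i^{\otimes m}$ over measurable rectangles converge to those of $g^{\otimes m}$. The product densities are uniformly integrable, because their divergences from $P^m$ are at most $mr$. Every measurable set is approximated in $P^m$-measure by finite disjoint unions of rectangles. Hence the convergence extends to all measurable sets, and then to all bounded measurable functions. The lemma is proved.

*Proof of Theorem 2.* We show that (i) implies both (ii) and (iii), and that each of these implies (i).

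*Step 1.* (i)$\Rightarrow$(ii), (iii). We give priority to the sets that come early in the list, as in the tests of Cover [16] and of [5].

Choose polynomials that serve for all the $D_j$. Put $C_j=\overline{S(D_j)}$, and take any $\tau_n\in[\delta_n,2\delta_n]$. Call $j$ *active* if $\operatorname{dist}(\hat\Psi_n,D_j)\le\tau_n$. Let $N$ be the largest integer in $[0,n]$ for which

$$\bigcap\{C_j:j\le N,\ j\text{ active}\}\ne\emptyset,$$

where the intersection of no sets is $E$. Let $T_n$ be a point of this intersection, fixed in advance for each finite set of indices. Then $T_n$ is measurable.

Let $(P,r,F)$ be a demand and let $j_0$ be the index given by (i). We claim that for all large $n$ and all samples,

$$\operatorname{dist}(\hat\Psi_n,B(P,r))\le\delta_n\quad\Longrightarrow\quad T_n\in C_{j_0}.\tag{11}$$

The hypothesis makes $j_0$ active, so (11) can fail only through $N<j_0$. Suppose that it fails for infinitely many $n$. Then there is one set $\Lambda\subset\{1,\dots,j_0\}$ with $\bigcap_{j\in\Lambda}C_j=\emptyset$ whose members are all active in infinitely many of these failures. For those $n$ there are $Q_n\in B(P,r)$ with

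$$\operatorname{dist}(\Psi(Q_n),D_j)\le4\delta_n\qquad(j\in\Lambda).$$

Let $Q\in B(P,r)$ be a limit given by Lemma 2. Since the $D_j$ are closed, $Q\in D_j$ for all $j\in\Lambda$. Then $S(Q)\in\bigcap_{j\in\Lambda}C_j$, a contradiction. This proves (11).

Now $C_{j_0}\cap F=\emptyset$. So (11) and (6) give (iii), and the demands with $r=0$ give consistency. Combining (11) with (7) and letting $r\uparrow J_P(F)$ gives (3).

*Step 2.* (iii)$\Rightarrow$(i). Let $F_1,F_2,\dots$ list the finite unions, including the empty one, of closed balls with rational radii and centers in a countable dense subset of $E$. By compactness and the lower semicontinuity of $J_P$, for every demand $(P,r,F)$ there is a demand $(P,r',F_i)$ with $F\subset\operatorname{int}F_i$ and $r'\ge r$ rational, where $r'=0$ if $r=0$. It is therefore enough to find, for each demand $(P,r,F_i)$ with $r$ rational, a set $D$ from one countable family of closed sets such that

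$$B(P,r)\subset D,\qquad S(D)\cap\operatorname{int}F_i=\emptyset.\tag{12}$$

Given an estimate, define

$$D_{ij}=\{Q\in\mathcal M:Q^n(T_n\in F_i)\le2^{-i-1}\text{ for all }n\ge j\}.$$

These sets are closed, because $Q^n(T_n\in F_i)$ is a polynomial in $Q$.

Fix $Q$, and consider the indices $i$ with $Q\in\bigcup_jD_{ij}$. For any finitely many of them, $T_n$ falls in the union of the $F_i$ with probability at most $1/2$ when $n$ is large. So finitely many of these $F_i$ never cover $E$. By compactness, the interiors of all these $F_i$ do not cover $E$ either. Let $S(Q)$ be a point outside the interiors. Then

$$S(D_{ij})\cap\operatorname{int}F_i=\emptyset\quad\text{for all }i,j.\tag{13}$$

Under (iii), a demand $(P,r,F_i)$ has $B(P,r)\subset D_{ij}$ for large $j$. This gives (12).

*Step 3.* (ii)$\Rightarrow$(i). Define $D_{ij}$ and $S$ as in Step 2, from an estimate that attains $J$. Then (13) holds, and consistency gives (12) for $r=0$. For rational $r>0$ put

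$$G_{ijr}=\{P\in\mathcal M:P^n(T_n\in F_i)\le e^{-n(r+2/j)}\text{ for all }n\ge j\}.$$

Let $D_{ijr}$ be the closure in $\mathcal M$ of $B(G_{ijr},r)$ with respect to the polynomials $Q^n(T_n\in F_i)$, $n\ge1$. By (3), a demand $(P,r,F_i)$ has $P\in G_{ijr}$ for some $j$, and then $B(P,r)\subset D_{ijr}$. In view of (13), it remains to prove

$$Q^n(T_n\in F_i)\to0\quad\text{for every }Q\in D_{ijr}.\tag{14}$$

Choose $P_u\in G_{ijr}$ and $Q_u\in B(P_u,r)$ such that, for each $n$, $Q_u^n(T_n\in F_i)\to Q^n(T_n\in F_i)$ as $u\to\infty$. Let $\xi_u$ have the law of $\log(dQ_u/dP_u)$ under $Q_u$. Then

$$\Pr(\xi_u<-x)\le e^{-x},\qquad\mathbb E\xi_u\le r.$$

So these laws are tight, and we may assume that $\xi_u\to\xi$ in law. The negative parts are uniformly integrable. Fatou's lemma for the positive parts shows that $\xi$ is integrable and $\mathbb E\xi\le r$.

For $n\ge j$, split according to whether the likelihood ratio of the sample is below $e^{n(r+1/j)}$. This gives

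$$Q_u^n(T_n\in F_i)\le e^{-n/j}+\Pr\big(\xi_u^{(1)}+\dots+\xi_u^{(n)}\ge n(r+1/j)\big),$$

where superscripts denote independent copies. Let $u\to\infty$ with $n$ fixed. By the portmanteau theorem the same inequality holds with $Q$ and $\xi$. The weak law of large numbers now gives (14). Theorem 2 is proved.

*Proof of Theorem 1.* Assume (i). Discard the $D_j$ that miss $\mathcal P$, and form the estimate of Step 1 with $C_j=\overline{T(D_j\cap\mathcal P)}$. Given $P$ and $\varepsilon$, take $j_0$ and $r$ from (i).

Decrease $r>0$ until $B(P,r)$ misses every $D_j$, $j\le j_0$, that does not contain $P$. This is possible because the $D_j$ are closed and $K(Q_u,P)\to0$ forces all polynomials to converge. In the proof of (11), the limit $Q$ lies in $B(P,r)$ and in each $D_j$, $j\in\Lambda$. So $P$ lies in these sets too, and $T(P)$ is a common point of the corresponding $C_j$. Thus (11) holds again. Since $T(P)\in C_{j_0}$ and $\operatorname{diam}C_{j_0}<\varepsilon$, (7) gives (ii) and (6) gives (iii).

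Conversely, assume (ii) or (iii). For given $P$, let $a_l>0$ be the exponent in (ii), or the radius in (iii), for $\varepsilon=1/l$. We may take $a_l$ nonincreasing. Put

$$J_P(y)=\sup_l\,a_l\,\mathbf 1\{\rho(y,T(P))>1/l\}.$$

This function is lower semicontinuous. If $F$ is closed and nonempty and $T(P)\notin F$, then $J_P(F)=a_l$ for the least $l$ with $\rho(F,T(P))>1/l$. Hence the corresponding condition of Theorem 2 holds. Apply Theorem 2(i) to $F=\{y:\rho(y,T(P))\ge\varepsilon/3\}$ and a small $r>0$. Since $S=T$ on $\mathcal P$, we obtain (i). Theorem 1 is proved.

*Proof of Corollary 1.* Necessity is (4). For sufficiency we verify (12).

Let $r>0$ be rational. The set $\{P\in\mathcal P:J_P(F_i)>r\}$ is open in $\mathcal P$, so it is a countable union of compact sets $G$. Each $B(G,r)$ is weakly closed, since $K$ is jointly lower semicontinuous. By (4), $S$ maps $B(G,r)$ outside $F_i$.

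For $r=0$, write $\{P\in\mathcal P:T(P)\notin F_i\}$ as a countable union of compact sets, and use these sets themselves.

*Proof of Corollary 2.* By symmetry, assume that the sets $\{T\le t\}$ are closed. Choose polynomials that serve for all rational $t$. Put

$$J_P(y)=\max\{I_P([-\infty,y]),\ I_P([y,\infty])\}.$$

Then $\{J_P\le r\}$ is the smallest interval containing the compact set $\{I_P\le r\}$, and $J_P(F)\ge I_P(F)$ for closed half-lines $F$. So it is enough to attain $J$.

Take $S=T$ and the closed sets

$$D=\{Q:\ T(Q)\le t',\ \operatorname{dist}(\Psi(Q),\{T\le t\})\ge1/j\},$$

where $t,t'$ are rational, $j\ge1$, and either restriction may be omitted.

For a demand $(P,r,F)$, the set $T(B(P,r))$ lies in a closed interval $[u,v]$ disjoint from $F$. This interval is $\{J_P\le r\}$ if $r>0$, and $\{T(P)\}$ if $r=0$. Choose rationals $t<u$ and $t'>v$ with $[t,t']\cap F=\emptyset$; if $u=-\infty$ or $v=\infty$, keep that endpoint and omit the corresponding restriction. By Lemma 2, $B(P,r)$ is at positive distance from the closed set $\{T\le t\}$. So $B(P,r)\subset D$ for large $j$, while $T(D)\subset[t,t']$. Theorem 2 applies.

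*Proof of Theorem 3.* Give $\mathcal M$ the weak topology, in which it is compact and metrizable. If $G$ is compact then so is $B(G,r)$, by the joint lower semicontinuity of $K$.

When all the $D_j$ are weakly closed, Step 1 can be carried out with continuous kernels of degree one. Draw $\tau_n$ uniformly from $[\delta_n,2\delta_n]$, independently of the data. The probability of each pattern of active indices is then continuous in the observations. So the estimates constructed for Theorems 1 and 2 are continuous.

It follows that a functional $T$ is continuously estimable if and only if $T^{-1}(U)$ is an $F_\sigma$ set for every open $U$. For necessity, write $U=\{f>0\}$ with $f$ continuous; then $f(T(P))=\lim_n\mathbb E_Pf(T_n)$ is a pointwise limit of continuous functions of $P$. For sufficiency, apply Step 1 with $J=0$ and $S=T$, taking as $D_j$ the compact pieces of the inverse images of a countable base.

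(a) Suppose that the $a_\varepsilon$ exist. For each $\varepsilon$, $\mathcal M$ is a countable union of compact sets $G$ such that $\operatorname{diam}T(G)\le\varepsilon$ and $a_\varepsilon>r_G$ on $G$ for some $r_G>0$. By the definition of $b$,

$$\operatorname{diam}T(B(G,r_G))\le3\varepsilon.$$

The sets $B(G,r_G)$ for $\varepsilon=1,\frac12,\frac13,\dots$ satisfy Theorem 1(i).

Conversely, let $T_n$ be continuous and exponentially convergent. Take a finite $\varepsilon/8$-net $\{y_l\}$ in $E$. Take continuous $g_l:E\to[0,1]$, equal to $0$ where $\rho(y,y_l)\le\varepsilon/4$ and to $1$ where $\rho(y,y_l)\ge\varepsilon/2$. The sets

$$G_j=\bigcup_l\{P:\mathbb E_Pg_l(T_n)\le je^{-n/j}\text{ for all }n\}$$

are compact and increase to $\mathcal M$.

Let $P\in G_j$, with index $l$. By (2), every $Q$ with $K(Q,P)<1/j$, including $P$ itself, has $\rho(T(Q),y_l)\le\varepsilon/2$. Hence $b(P,\varepsilon)\ge1/j$. Put

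$$a_\varepsilon(P)=1/\min\{j:P\in G_j\}.$$

This function takes countably many values, each on an $F_\sigma$ set. So it is continuously estimable.

(b) If $T_n$ is continuous and efficient, Varadhan's lemma gives

$$V_f(P)=\lim_n\frac1n\log\mathbb E_Pe^{nf(T_n)}.$$

This is a pointwise limit of continuous functions of $P$, so $V_f$ is continuously estimable.

For the converse we verify (12) with $S=T$ and $J=I$. For $r=0$ use the compact pieces of $\{T\notin F_i\}$, and for empty $F_i$ use $\mathcal M$. Otherwise let $0<r<I_P(F_i)$ with $r$ rational, and put $f_{il}=-l\rho(\cdot,F_i)$.

Take $r'$ with $r<r'<I_P(F_i)$. The compact set $\{I_P\le r'\}$ is at some distance $\gamma>0$ from $F_i$. Hence for large $l$

$$V_{f_{il}}(P)\le\max(-r',-l\gamma)<-r.$$

Write each set $\{V_{f_{il}}<-r\}$ as a countable union of compact sets $G$, and take $D=B(G,r)$. One of these sets $D$ contains $B(P,r)$. If $Q\in B(P',r)$ with $P'\in G$, then

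$$f_{il}(T(Q))\le V_{f_{il}}(P')+r<0,$$

so $T(Q)\notin F_i$. This gives (12), and Theorem 3 is proved.

*Proof of Theorem 4.* We use the method of types on growing partitions, as in [10, 11]. Write $\|\cdot\|_1$ for the total variation norm. The function $v\mapsto|v|_1\phi(v/|v|_1)$ is Lipschitz on $[0,\infty)^s$. So $T$ is Lipschitz for $\|\cdot\|_1$.

Fix $P$. Define $g_n$ to be $N_{Ai}/(nP(A\times\{i\}))$ on each cell $A\times\{i\}$ of positive probability, and $0$ elsewhere. Almost surely $Q_n=g_nP$ is a distribution, and $K(Q_n,P)$ is the divergence of the cell frequencies from the cell probabilities. A given vector of frequencies has probability at most $e^{-nK(Q_n,P)}$. With $o(n)$ cells there are $e^{o(n)}$ such vectors. Thus

$$P^n(K(Q_n,P)>r)\le e^{-nr+o(n)}.\tag{15}$$

Let $\bar P_n$ have marginal $\mu$ and posterior equal, on each cell of $\pi_n$, to the $\mu$-average of $p$ over that cell. It gives the sets $A\times\{i\}$ the same masses as $P$. By martingale convergence, $\|\bar P_n-P\|_1\to0$. Moreover $T_n=T(g_n\bar P_n)$.

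If $K(Q_n,P)\le r$, then for every $M>1$

$$\|g_n\bar P_n-g_nP\|_1\le M\|\bar P_n-P\|_1+2Q_n(g_n>M)\le M\|\bar P_n-P\|_1+\frac{2(r+1)}{\log M}.$$

So $|T_n-T(Q_n)|\to0$ uniformly on this event, on which also $I_P(T(Q_n))\le r$.

If $F$ is closed and $r<I_P(F)$, then $F$ is at positive distance from $\{I_P\le r\}$. Therefore (15) gives (3) with $J=I$. By Pinsker's inequality and the Lipschitz property, $I_P(y)\ge c_0(y-T(P))^2$ for some $c_0>0$. This gives (1), and hence consistency.

Now let $\mu$ be nonatomic, and let $Q,Q'$ have finite divergence from $P$. For each of them the total mass, the value of $T$ and the divergence are $\mu$-integrals of integrable functions of $x$. Given $0<t<1$, Lyapunov's convexity theorem provides a Borel set $A$ which carries the fraction $t$ of each of these six integrals. Use $Q$ over $A$ and $Q'$ over its complement. This shows that the pairs $(T(Q),K(Q,P))$ with finite divergence form a convex set.

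Hence $I_P$ is convex, and it is the Legendre transform of $\lambda\mapsto\sup_Q[\lambda T(Q)-K(Q,P)]$. If $Q$ has marginal $\nu$ and posterior $q(x)$, then

$$\lambda T(Q)-K(Q,P)=\int[\lambda\phi(q(x))-K(q(x),p(x))]\,d\nu-K(\nu,\mu).$$

Maximize first over $q(x)$ pointwise; rational vectors suffice, so nearly optimal choices can be made measurably. Then maximize over $\nu$ by the Gibbs variational formula. The result is (5), and Theorem 4 is proved.

**Example.** Let $s=2$, let $X$ have a density, and let $\theta$ be fair and independent of $X$. Then $R^{(1)}=1/2$. For $Q$ with marginal $\nu$ and posterior $q$, Pinsker's inequality gives

$$K(Q,P)\ge2\int(q_1-\tfrac12)^2\,d\nu=\tfrac12-R^{(1)}(Q)\ge0.$$

So the estimate of Theorem 4 has exponent at least $\varepsilon$ for a deviation of size $\varepsilon$.

On the other hand, the nearest neighbor graph of the sample is a.s. a forest. Given the $X_j$, the indicators of unequal labels along its edges are independent fair bits, fewer than $n$ in number. The quantity $n\hat R_{n1}$ is their sum with weights $1$ or $2$, and the weights add up to $n$. For $\varepsilon<1/2$, change the success probability of each bit to a value just above $\frac12+\varepsilon$. This makes the deviation typical, so the exponent of $\hat R_{n1}$ is at most the divergence of the Bernoulli law with parameter $\frac12+\varepsilon$ from the fair one. That divergence is at most $4\varepsilon^2$.

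*Proof of Theorem 5.*

*Step 1. The positive assertions.* In (b), apply Theorem 4 to each of the two Bayes errors.

In (a), $\beta_\mu$ is nondecreasing and concave. So $\alpha\mapsto\beta_\mu(2\alpha)-\beta_\mu(\alpha)$ is continuous on $[0,\frac12]$, including at $0$. Also $|\beta_\mu-\beta_{\mu'}|\le\|\mu-\mu'\|_1$. Hence $T$ is continuous in total variation, and $b(P,\varepsilon)>0$ by Pinsker's inequality. Further,

$$\beta_\mu(\alpha)=\sup_\varphi\ \min\Big(1,\frac{\alpha}{\int\varphi\,dx}\Big)\int\varphi\,d\mu,$$

where $\varphi$ runs over the nonzero continuous functions with values in $[0,1]$. So both terms of $T$ are weakly lower semicontinuous in $P$. Each has a consistent estimate by Corollary 2, and therefore so does $T$.

*Step 2. A distribution on which a given estimate fails.* We use a random singular distribution, in the manner of [17]. Let $T_n$ be any consistent estimate of the functional in (a) or in (b).

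We shall choose integers $N_1<N_2<\cdots$ and $\{0,1\}$-valued functions $f_l$ of the first $N_l$ binary digits of $X'$. For $1\le L\le\infty$ let $\mu_L$ be the following law of $X$. The variable $X'$ is uniform on $[0,1]$, and $X''=\sum_l2^{-l}\zeta_l$. Here $\zeta_l=f_l(X')$ for $l\le L$, and the remaining $\zeta_l$ are fair bits, independent of each other and of $X'$. For finite $L$, $\mu_L$ is uniform on a finite union of rectangles of total area $2^{-L}$.

For finite $L$ define a conditional law $\kappa_L$ of $\theta$ given $X$, and a number $c_L$:

- In case (a), $\theta=1$ with probability $\frac12+2^{-L-1}$, independently of $X$. Put $c_L=1+2^{-L}$.
- In case (b), $\theta-1$ is the $(L+1)$-st binary digit of $X''$. Put $c_L=2$.

Let $Q_L=\mu_L\otimes\kappa_L$ and $Q_L'=\mu_\infty\otimes\kappa_L$. In both cases $T(Q_L)=1/2$. In (a) this follows from $\beta_{\mu_L}(\alpha)=\min(1,2^L\alpha)$. In (b), $\theta$ is fair, independent of $X'$, and determined by $X''$.

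Put $N_1=1$. Once $N_1,\dots,N_L$ are fixed, there are only finitely many choices of $f_1,\dots,f_L$. By consistency there is $n_L\ge L$ such that, for all these choices,

$$Q_L^{n_L}(T_{n_L}>1/4)\ge3/4.$$

Then choose $N_{L+1}>N_L$ with $n_L^2\,2^{-N_{L+1}}\le1/4$.

Now draw the functions $f_l$ independently and uniformly. With probability at least $3/4$, the points $X_1',\dots,X_{n_L}'$ have distinct strings of first $N_{L+1}$ digits. Given such points and $f_1,\dots,f_L$, the values $f_l(X_j')$ for $l>L$ and $j\le n_L$ are independent fair bits. On this event, therefore, the sample from $Q_L'$, averaged over the later functions, has the same law as the sample from $Q_L$.

Consequently the mean of $(Q_L')^{n_L}(T_{n_L}>1/4)$ over the functions is at least $1/2$. So this quantity is at least $1/4$ with probability at least $1/3$. By Fatou's lemma we can fix $f_1,f_2,\dots$ for which it is at least $1/4$ for infinitely many $L$.

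Let $P$ have marginal $\mu_\infty$ and a fair label independent of $X$. Then $T(P)=0$ and $Q_L'\le c_LP$. Thus

$$P^{n_L}(T_{n_L}>1/4)\ge\tfrac14\,c_L^{-n_L}\quad\text{for infinitely many }L.\tag{16}$$

In case (a), $c_L\to1$, so (16) rules out (1).

In case (b), $X''$ is a function of $X'$ under every $Q\ll P$, so $T(Q)=0$ for all such $Q$. Hence $I_P(y)=\infty$ for $y\ne0$. But (16) shows that the exponent of $T_n$ on $\{y\ge1/4\}$ is at most $\log2$. So $T_n$ is not efficient. This completes the proof of Theorem 5.
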